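# Transaction Costs under Euclidean-Lipschitz Losses: Minimax Total Regret and the $\ell_{4/3}$ Diameter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An investor pays fees on the $\ell_1$ size of each trade, while market moves are often measured in the Euclidean norm. For convex $G$-Lipschitz losses, transaction rate $\gamma$, and a convex set $X\subset\mathbb R^M$ of Euclidean diameter $D_2$, Vittori et al. bounded the total regret of Online Gradient Descent with Momentum (OGDM) by $O\big(D_2\sqrt{G(G+\gamma\sqrt M)T}\big)$. We study how far this guarantee can be improved.

For horizons $T\ge\gamma\sqrt M/G$, we prove that every algorithm has worst-case total regret $\Omega\big((GD_2+\sqrt{\gamma G}\,D_{4/3})\sqrt T\big)$, where $D_{4/3}$ is the $\ell_{4/3}$ diameter of $X$. An explicit mirror descent matches this bound up to an absolute constant. It stays in $X$ when $X$ is the simplex or is closed under reducing positions, and within distance $O(1/\sqrt T)$ of $X$ in general. Apart from exact feasibility on the simplex, the characterization extends to every horizon. For $\gamma\ge G$ and long horizons, we also show that OGDM loses a factor $M^{1/4}$ on the simplex. In the same regime, requiring exact feasibility on a general set can cost a factor $M^{1/8}$, and so can ignoring the order of past losses. The exponent $1/8$ is tight in both cases.

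## KEYWORDS

Online Convex Optimization, Transaction Costs, Lower Bounds

## 1 INTRODUCTION

A strategy that follows the market has to trade, and each trade reduces its wealth. Online Portfolio Optimization measures this tension by the *total regret*: the loss relative to the best fixed allocation, plus the fees paid.

Vittori, Bernasconi de Luca, Trovò and Restelli [15] analyze this quantity for OGDM. Their main theorem concerns an arbitrary convex set and arbitrary convex losses whose gradients have Euclidean norm at most $G$. With its best parameters, it bounds the total regret by
$$D_2\sqrt{2G\,(G+2\gamma\sqrt M)\,T}.\tag{1}$$
The factor $\sqrt M$ arises when a Euclidean step length is converted into an $\ell_1$ fee. It is natural to ask on which sets this factor is necessary, and what should replace it on the others.

The answer is a third norm. An asset that moves by $\sigma_i$ per round can trend for $\gamma/\sigma_i$ rounds before it becomes worth trading. Over $T$ rounds it can therefore drift by about $\sqrt{\gamma\sigma_iT}$ without offering the investor any profit. If these drifts can be aligned, two allocations that differ by $w$ end up separated by $\sum_i|w_i|\sqrt{\gamma\sigma_iT}$. The maximum of this sum over $\|\sigma\|_2\le G$ is $\sqrt{\gamma GT}\,\|w\|_{4/3}$.

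We prove that this calculation gives the right rate. In the setting of the main theorem of [15], we provide:

(i) a lower bound for every convex set and every horizon, valid even for algorithms that leave the set;

(ii) an algorithm matching it within an absolute constant, exactly feasible on sets closed under reducing positions and nearly feasible on all others;

(iii) a proof that, for $\gamma\ge G$ and long horizons, no tuning of the schedules in [15] removes the factor $M^{1/4}$ that OGDM loses on the simplex;

(iv) in the same regime, the worst-case price $\Theta(M^{1/8})$ of exact feasibility and of ignoring the order of past losses.

Our lower bounds use linear losses. Section 4.4 explains what they imply for logarithmic wealth.

## 2 RELATED WORKS

The closest work is [15]. Its cost model follows Das et al. [6] and charges for changes of the target allocation. Blum and Kalai [4] use a different model, in which the benchmark also pays to undo price drift.

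Movement costs are well understood when they are measured in the norm dual to the gradient norm. Tight bounds are known for experts [1, 8] and for Euclidean movement budgets [16], and comparator-adaptive bounds appear in [9, 17]. On the simplex, the experts results already give total regret $O(\sqrt{G(G+\gamma)T\log M})$, so there our upper bound removes only a logarithm. On the polytope of Section 5.2 the gain is polynomial in $M$. For exp-concave losses, Simchowitz [13] shows that the rate is $T^{1/3}$, up to logarithmic and dimensional factors.

Without costs, Srebro et al. [14] and Gatmiry et al. [7] show that a suitable regularizer is nearly optimal. In particular, Follow the Regularized Leader (FTRL) is minimax optimal up to a constant on symmetric sets [7]. We show that this fails under $\ell_1$ fees.

In option pricing, Leland [11] observed that fees act like an increase in volatility. Kusuoka [10] and Bank et al. [3] proved scaling limits of this kind, for a fixed number of assets and an unconstrained hedger. The same effect appears in [17], and it underlies the quantity $\sqrt{\gamma\sigma_i}$ above. Our bounds hold at finite horizons, with constants independent of the dimension.

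Several ingredients of our proofs are borrowed. Keeping losses persistent, so that reacting does not pay, is the standard lower-bound device [1, 8]. We give each asset its own time scale and couple all the scales through one factor. Power regularizers are classical [12], and charging the movement of mirror descent in one direction only is standard for metrical task systems [5].

## 3 PROBLEM FORMULATION

Let $X\subset\mathbb R^M$ be compact and convex, with at least two points. We write $D_p$ for its $\ell_p$ diameter and $\mathbb B_p$ for the unit $\ell_p$ ball. In each round $t\in\{1,\dots,T\}$, an algorithm chooses $x_t\in\mathbb R^M$ and then observes a loss $f_t$. It knows $X$, $T$ and the constants $G,\gamma>0$.

**Assumption 1.** *Each $f_t:\mathbb R^M\to\mathbb R$ is convex and $G$-Lipschitz in the Euclidean norm.*

A convex $G$-Lipschitz loss given only on $X$ extends to such a function by $\min_{y\in X}\{f_t(y)+G\|x-y\|_2\}$.

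**Total Regret.** As in [15], the total regret is $R^C_T=R_T+C_T$, where
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in X}\sum_{t=1}^Tf_t(x),\qquad C_T=\gamma\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|_1 .$$
An algorithm is *feasible* if it always plays in $X$. Let $V_T(X)$ be the infimum of the worst-case total regret over feasible algorithms. We consider deterministic algorithms. On linear losses this loses nothing, since replacing a random allocation by its mean does not increase the expected total regret.

**Constraint Sets.** We call $X$ *liquidatable* if $(\theta_1x_1,\dots,\theta_Mx_M)\in X$ whenever $x\in X$ and $\theta\in[0,1]^M$. This means that any position can be partly or fully converted to cash. A *simplex with position limits* is a set $\{x:l\le x\le c,\ \sum_ix_i=1\}$. The usual simplex $\Delta_{M-1}$ is an example.

**The Rate.** Define the norm
$$\|w\|_{(T)}=\min_{y}\Big\{GT\|w-y\|_2+\sqrt{\gamma GT}\,\|y\|_{4/3}\Big\}.\tag{2}$$
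The support function of an intersection of two balls is the infimal convolution of their support functions, so
$$\|w\|_{(T)}=\max\Big\{\langle v,w\rangle:\ \|v\|_2\le GT,\ \|v\|_4\le\sqrt{\gamma GT}\Big\}.\tag{3}$$
Our results are stated in terms of
$$\Gamma=\max\Big\{GD_2\sqrt T,\ \max_{x,x'\in X}\|x-x'\|_{(T)}\Big\},\qquad \bar\Gamma=\max\big\{GD_2,\ \sqrt{\gamma G}\,D_{4/3}\big\}\sqrt T .$$
We always have $\Gamma\le\bar\Gamma$. If $T\ge\gamma\sqrt M/G$, the first constraint in (3) is redundant, because $\|v\|_2\le M^{1/4}\|v\|_4$. In that case $\Gamma=\bar\Gamma$.

## 4 THE MINIMAX TOTAL REGRET

This section presents the algorithm, proves matching upper and lower bounds, and compares them with (1).

### 4.1 Cube-Root Mirror Descent

If $X$ is liquidatable, it contains the origin. Otherwise, translate it so that it does. Given a parameter $B>0$, set
$$\varepsilon=\frac{B}{GT},\qquad r=\frac{B}{\sqrt{\gamma GT}},\qquad a=\frac{G^2T}{B},\qquad b=\frac{3B}{r^{4/3}},$$
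and
$$\psi(x)=\sum_{i=1}^M\Big(\frac a2x_i^2+\frac{3b}4|x_i|^{4/3}\Big).$$
The gradient of $\psi$ applies $\varphi(s)=as+bs^{1/3}$ to each coordinate, with the real cube root. Let $d_\psi(x,y)=\psi(x)-\psi(y)-\langle\varphi(y),x-y\rangle$.

**Algorithm 1** Cube-Root Mirror Descent

```
Require: parameter B, compact convex set K containing 0
1: Set x_1 <- 0
2: for t in {1, ..., T} do
3:     Play x_t and observe a subgradient g_t of f_t at x_t
4:     x_{t+1} <- argmin over x in K of  <g_t, x> + d_psi(x, x_t)
5: end for
```

### 4.2 Regret Analysis

**Theorem 1.** *Under Assumption 1, for every $T\ge1$, Algorithm 1 has $R_T^C\le7B$ in each of the following cases.*

*(a) $X$ is liquidatable, $B\ge\Gamma$, and $K=X\cap r\mathbb B_{4/3}$. The algorithm is feasible.*

*(b) $X$ is arbitrary, $B\ge\Gamma$, and $K=(X+3\varepsilon\mathbb B_2)\cap r\mathbb B_{4/3}$. The algorithm stays within Euclidean distance $3B/(GT)$ of $X$.*

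*(c) $X$ is a simplex with position limits, $B\ge\bar\Gamma$, and $K=X$. The algorithm is feasible.*

*Proof.* In all three cases $K\subset r\mathbb B_{4/3}$.

*Step 1: the comparator.* Let $x^*\in X$ minimize the cumulative loss. In cases (a) and (b), $\|x^*\|_{(T)}\le B$, so (2) gives a point $u$ with
$$\|x^*-u\|_2\le\varepsilon,\qquad\|u\|_{4/3}\le r .$$
Replace each $u_i$ by the nearest point between $0$ and $x_i^*$. This preserves both inequalities, and it ensures $\|u\|_2\le D_2$ and $u\in K$. In case (c), take $u=x^*$. In every case,
$$\sum_t\big(f_t(u)-f_t(x^*)\big)\le GT\varepsilon=B,\qquad d_\psi(u,x_1)=\psi(u)\le\frac B2+\frac{9B}4 .$$

*Step 2: the regret without fees.* By optimality in Line 4, the vector
$$n_t=\varphi(x_t)-g_t-\varphi(x_{t+1})$$
lies in the outer normal cone of $K$ at $x_{t+1}$. Hence $\delta_t:=\langle n_t,x_{t+1}-u\rangle\ge0$. The three-point identity gives
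$$\langle g_t,x_t-u\rangle=d_\psi(u,x_t)-d_\psi(u,x_{t+1})+\langle g_t,x_t-x_{t+1}\rangle-d_\psi(x_{t+1},x_t)-\delta_t .$$
Since $\psi$ is $a$-strongly convex in $\ell_2$, the third and fourth terms sum to at most $G^2/(2a)=B/(2T)$. Summing over $t$ and using Step 1,
$$R_T\le\frac{17}4B-\sum_{t=1}^T\delta_t.\tag{4}$$
The last term will pay for the trades caused by the constraint.

*Step 3: from dual steps to fees.* Let $x,y\in r\mathbb B_{4/3}$, and put $\alpha_i=x_i^{1/3}$ and $\beta_i=y_i^{1/3}$. Then
$$|x_i-y_i|\le\frac32(\alpha_i^2+\beta_i^2)|\alpha_i-\beta_i|\le\frac3{2b}(\alpha_i^2+\beta_i^2)\,|\varphi(x_i)-\varphi(y_i)| .$$
The vectors $(\alpha_i^2)_i$ and $(\beta_i^2)_i$ have Euclidean norm at most $r^{2/3}$, and $3r^{2/3}/b=\varepsilon/\gamma$. By Cauchy–Schwarz, for every set $J$ of coordinates,
$$\gamma\,\|(x-y)_J\|_1\le\varepsilon\,\|(\varphi(x)-\varphi(y))_J\|_2.\tag{5}$$

It now suffices to find sets $J_t$ such that
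$$\|(\varphi(x_{t+1})-\varphi(x_t))_{J_t}\|_2\le G+\frac{\delta_t}{2\varepsilon},\tag{6}$$
$$\sum_{t=1}^T\|x_{t+1}-x_t\|_1\le2\sum_{t=1}^T\|(x_{t+1}-x_t)_{J_t}\|_1.\tag{7}$$
Indeed, (5)–(7) give $C_T\le2B+\sum_t\delta_t$. Adding (4) then gives $R_T^C\le25B/4$.

*Step 4: cases (a) and (b).* We claim that $n_t=m_t+k_t$, where
$$k_{t,i}\,x_{t+1,i}\ge0\ \text{ for all }i,\qquad\delta_t\ge2\varepsilon\|m_t\|_2 .$$
Any outer normal of a liquidatable set at $x_{t+1}$ has the first property, because setting one coordinate to zero keeps the point in the set. In case (a), $K$ is liquidatable, so we take $m_t=0$.

In case (b), the origin is interior to both sets defining $K$. So $n_t$ is the sum of a normal $m_t$ of $X+3\varepsilon\mathbb B_2$ and a normal $k_t$ of the liquidatable set $r\mathbb B_{4/3}$. Since $u+2\varepsilon\mathbb B_2\subset X+3\varepsilon\mathbb B_2$, we have $\langle m_t,x_{t+1}-u\rangle\ge2\varepsilon\|m_t\|_2$. Also $\langle k_t,x_{t+1}-u\rangle\ge0$. This proves the claim.

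Let $J_t$ be the set of $i$ for which $x_{t+1,i}$ lies outside the closed interval between $0$ and $x_{t,i}$. For such $i$ we have $x_{t+1,i}\neq0$, and
$$\varphi(x_{t+1,i})-\varphi(x_{t,i})=-(g_{t,i}+m_{t,i})-k_{t,i}$$
has the sign of $x_{t+1,i}$. The number $k_{t,i}$ has that sign too, or is zero. Thus the difference has absolute value at most $|g_{t,i}+m_{t,i}|$, which proves (6).

Coordinates outside $J_t$ move toward zero, so
$$\|x_{t+1}\|_1-\|x_t\|_1\le\|(x_{t+1}-x_t)_{J_t}\|_1-\|(x_{t+1}-x_t)_{J_t^c}\|_1 .$$
Summing over $t$ and using $x_1=0$ proves (7).

*Step 5: case (c).* Here $n_t=\tau\mathbf 1+\nu$, where $\nu_i>0$ only at an upper limit and $\nu_i<0$ only at a lower limit. If $\tau\ge0$, let $J_t$ be the set of coordinates that increase. They do not end at a lower limit, so
$$0<\varphi(x_{t+1,i})-\varphi(x_{t,i})\le-g_{t,i}.$$
If $\tau<0$, use the coordinates that decrease and argue symmetrically. This proves (6). Purchases equal sales in every round, which proves (7). ∎

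**Theorem 2.** *For every $X$, every $T\ge1$ and every algorithm, feasible or not, there are linear losses $f_t(x)=\langle g_t,x\rangle$ with $\|g_t\|_2\le G$ on which $R_T^C\ge\Gamma/7$.*

*Proof.* By (3), there are $y,y'\in X$ and a vector $v$ such that $w=y-y'$ satisfies $\langle v,w\rangle=\Gamma$, and one of the following holds.

- $\|v\|_2\le G\sqrt T$. In this case set $\sigma_i=|v_i|/\sqrt T$.
- $\|v\|_2\le GT$ and $\|v\|_4\le\sqrt{\gamma GT}$. In this case set $\sigma_i=\frac1{\sqrt2}\max\{|v_i|/T,\ v_i^2/(\gamma T)\}$.

In both cases $\|\sigma\|_2\le G$. Coordinates with $\sigma_i=0$ have $v_i=0$, and we give them zero losses. For the others, let
$$L_i=\min\{T,\ 1+\lfloor\gamma/\sigma_i\rfloor\}.$$
Then $L_i\ge1$ and $L_i\ge\min\{T,\gamma/\sigma_i\}$. In both cases it follows that
$$\sigma_i(L_i-1)\le\gamma,\qquad\sigma_i\sqrt{L_iT}\ge|v_i|/\sqrt2.\tag{8}$$

*The market.* Draw independent standard Gaussians $\zeta_1,\dots,\zeta_T$. Each asset follows a moving average of this common factor, with its own window:
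$$g_{t,i}=-\sigma_i\operatorname{sign}(w_i)\operatorname{sign}\big(\zeta_{s}+\dots+\zeta_t\big),\qquad s=s(t,i)=\max\{1,\ t-L_i+1\}.$$
Then $\|g_t\|_2\le G$. Only finitely many loss sequences occur, so all expectations below are finite.

*The algorithm gains nothing after fees.* The allocation $x_s$ depends only on $\zeta_1,\dots,\zeta_{s-1}$. It is therefore independent of $g_{t,i}$, which has mean zero. Hence
$$\mathbb E[g_{t,i}x_{t,i}]=\mathbb E[g_{t,i}(x_{t,i}-x_{s,i})]\ge-\sigma_i\sum_{k=s}^{t-1}\mathbb E|x_{k+1,i}-x_{k,i}| .$$
When we sum over $t$, each $k$ appears at most $L_i-1$ times. By (8),
$$\mathbb E\Big[\sum_t\langle g_t,x_t\rangle+C_T\Big]\ge0.\tag{9}$$

*The comparator gains on all time scales at once.* Let $\xi=\operatorname{sign}(\zeta_1+\dots+\zeta_T)$ and $u=(y+y')/2+\xi w/2\in X$. Centered jointly Gaussian variables with correlation $\rho\ge0$ have sign correlation $\frac2\pi\arcsin\rho\ge\frac2\pi\rho$. The window sum defining $g_{t,i}$ and the full sum have correlation
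$$\sqrt{\min\{t,L_i\}/T}\ \ge\ \sqrt{tL_i}/T .$$
Using $\sum_{t\le T}\sqrt t\ge\frac23T^{3/2}$ and (8), we obtain
$$-\mathbb E\sum_t\langle g_t,u\rangle\ \ge\ \frac{2}{3\pi}\sum_i|w_i|\,\sigma_i\sqrt{L_iT}\ \ge\ \frac{\sqrt2}{3\pi}\,\Gamma\ \ge\ \frac\Gamma7 .$$
Together with (9), this gives $\mathbb E R_T^C\ge\Gamma/7$. Some realization attains at least this value. ∎

**Corollary 1.** *We have $\Gamma/7\le V_T(X)\le10\,\Gamma$ in each of the following cases:*

- *$X$ is liquidatable, and $T\ge1$ is arbitrary;*
- *$X$ is a simplex with position limits, and $T\ge\gamma\sqrt M/G$;*
- *$X=Y+\rho\mathbb B_2$ with $Y$ compact and convex, and $\rho\ge3\Gamma/(GT)$. For fixed $\rho>0$ this holds for all large $T$.*

*Proof.* The lower bound is Theorem 2. The first two upper bounds are Theorem 1 with $B=\Gamma$. In the third case, write $X=Y'+3\varepsilon\mathbb B_2$ with $\varepsilon=\Gamma/(GT)$, and apply Theorem 1(b) to $Y'\subset X$ with $B=\Gamma$. The algorithm stays in $X$. Enlarging the comparator set from $Y'$ to $X$ adds at most $3\varepsilon GT=3\Gamma$. ∎

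The formula at short horizons also identifies a threshold in high dimension.

**Corollary 2.** *Let $G=\gamma=1$, $1\le p\le2$ and $M\ge T^2$. Then, with absolute constants,*
$$V_T(\mathbb B_p)=\Theta\big(T^{\max\{1/2,\ 2-2/p\}}\big).$$

*Proof.* Let $p'$ be the conjugate exponent. The ball is liquidatable and $D_2=2$. By (3), it remains to maximize $\|v\|_{p'}$ subject to $\sum_i v_i^2\le T^2$ and $\sum_i v_i^4\le T^2$. For $p'\ge4$, the maximum is $\sqrt T$. For $2\le p'\le4$, Hölder's inequality gives $\sum_i|v_i|^{p'}\le T^2$, with equality for a vector with $T^2$ ones and all other entries zero. ∎

Without fees, all these balls have regret $\Theta(\sqrt T)$. With fees, a dimension-free $\sqrt T$ rate survives exactly when $p\le4/3$.

### 4.3 Discussion on the Per-round Computational Complexity

Line 4 minimizes a separable convex function over $K$. On a simplex with position limits, its solution is $\varphi^{-1}(\varphi(x_{t,i})-g_{t,i}-\tau)$, clipped to the limits, where $\tau$ enforces the budget. Inverting $\varphi$ amounts to solving a cubic equation. Thus $\tau$ can be found by bisection at cost $\Theta(M)$ per step, with $\Theta(M)$ memory. On other sets the cost depends on how $X$ is described.

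### 4.4 Discussion on the Total Regret Bounds

We always have $D_{4/3}\le M^{1/4}D_2$, with equality for the Euclidean ball and the cube. On these two sets, Theorem 2 shows that (1) is optimal up to a constant when $T\ge\gamma\sqrt M/G$. Table 1 shows how much room there is elsewhere.

**Table 1:** Orders of total regret, in units of $\sqrt{\gamma GT}$, for $\gamma\ge G$ and large $T$. The sets $X_1$ and $X_2$ are defined in Section 5.2.

| Set | Bound (1) | $\Gamma$ | $V_T(X)$ |
|---|---|---|---|
| Euclidean ball | $M^{1/4}$ | $M^{1/4}$ | $M^{1/4}$ |
| Simplex | $M^{1/4}$ | $1$ | $1$ |
| Segment $X_1$ | $M^{1/4}$ | $1$ | $M^{1/8}$ |
| Polytope $X_2$ | $M^{1/4}$ | $1$ | $1$ |

Theorem 1 applies to logarithmic wealth under the bounded price relatives assumed in [15]. Theorem 2 transfers as long as curvature is negligible. To see this, let $X$ be liquidatable, hold the remaining wealth in cash, and use price relatives $1-g_{t,i}$, with $G<1$ and $GD_2\le1/2$. For $|z|\le1/2$ we have $z\le-\log(1-z)\le z+z^2$. So every feasible algorithm has worst-case total regret at least $\Gamma/7-TG^2D_2^2$ in logarithmic wealth. We do not claim optimality for that loss at long horizons, where curvature helps [13].

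## 5 HARD INSTANCES

Throughout this section $\gamma\ge G$ and $M\ge2$.

### 5.1 OGDM on the simplex

OGDM [15] starts from $x_0=x_1=\mathbf 1/M$ and uses the Euclidean projection $\Pi$ onto $\Delta_{M-1}$:
$$x_{t+1}=\Pi(\bar x_t-\eta_tg_t),\qquad\bar x_t=x_t-\tfrac{\lambda_t}2(x_t-x_{t-1}).$$

**Theorem 3.** *Let $M$ be even and $T=4n\ge\gamma\sqrt M/G$. Let $(\eta_t)$ be positive and nonincreasing, and let $\lambda_t\in[0,2]$ for $t>n$. Then some $G$-Lipschitz linear losses force OGDM to have*
$$R_T^C\ge M^{1/4}\sqrt{\gamma GT}/12 .$$

This covers the schedules $\eta_t=K_\eta/\sqrt t$ and $\lambda_t=K_\lambda/t$ of [15], for every $K_\eta>0$ and $0\le K_\lambda\le T/2$. By comparison, Theorem 1(c) gives at most $12\sqrt{\gamma GT}$.

*Proof.* Put $\eta=\eta_{2n}$. For $t>n$, the point $\bar x_t$ is a convex combination of $x_t$ and $x_{t-1}$. We use two markets, in which all unspecified losses are zero.

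In the first market, let $s\in\{\pm1\}^M$ have equally many signs of each kind. For $n<t\le2n$, let $g_t=\pm Gs/\sqrt M$ with independent fair signs. Then $\mathbb ER_T\ge0$. By symmetry, $x_t=(\mathbf 1+z_ts)/M$ with $z_t\in[-1,1]$, and $\|x_{t+1}-x_t\|_1=|z_{t+1}-z_t|$.

The two possible values of $z_{t+1}$ are $\bar z_t\pm\eta_tG\sqrt M$ clipped to $[-1,1]$, where $\bar z_t\in[-1,1]$. They differ by at least $\min\{1,\eta G\sqrt M\}$. Hence
$$\mathbb ER_T^C\ge\frac{\gamma n}2\min\{1,\ \eta G\sqrt M\}.$$

In the second market, let $g_t=-Ge_1$ for $t>2n$. Since $\Pi$ is nonexpansive, the running maximum of the first coordinate grows by at most $\eta G$ per round. It starts at $1/M\le1/2$, so it is at most $3/4$ in at least $\min\{2n,1/(4\eta G)\}$ of these rounds. Comparing with $e_1$ gives
$$R_T^C\ge\min\{Gn/2,\ 1/(16\eta)\}.$$

The larger of the two bounds is at least
$$\min\Big\{\gamma T/8,\ GT/8,\ \sqrt{\gamma G\sqrt M\,T/128}\Big\}.$$
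Under our hypotheses, the last term is the smallest. ∎

### 5.2 Exact feasibility and order-blind algorithms

Call an algorithm *order-blind* if, on linear losses, $x_{t+1}$ is a symmetric function of $g_1,\dots,g_t$. The function may depend on $t$ and on all the parameters of the problem. This class contains FTRL with any regularizers that depend only on time and on the multiset of past gradients. It also contains exponential weights and the mean of Follow the Perturbed Leader.

Let $N=M-1$ and $y=(0,N^{-3/4},\dots,N^{-3/4})$. Let $X_1$ be the segment from $e_1$ to $y$, and let
$$X_2=\{x:\ |x_1|+N^{3/4}|x_j|\le1\ \text{ for }j=2,\dots,M\}.$$
Both sets lie in $\mathbb B_{4/3}$, so both have $\Gamma\le2\sqrt{\gamma GT}$. The set $X_2$ is symmetric and liquidatable, so $V_T(X_2)\le14\sqrt{\gamma GT}$ by Theorem 1(a).

**Theorem 4.** *Let $T\ge30\,\gamma M^{3/4}/G$.*

*(a) $V_T(X_1)\ge N^{1/8}\sqrt{\gamma GT}/7$.*

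*(b) Every feasible order-blind algorithm on $X_2$ has worst-case total regret at least $N^{1/8}\sqrt{\gamma GT}/12$.*

*(c) On every $X\subset\mathbb R^M$, some feasible order-blind algorithm has $R_T^C\le4M^{1/8}\,\Gamma$ under Assumption 1.*

*Proof.* (a) Parametrize $X_1$ by its first coordinate, and use losses that depend only on that coordinate. This gives a problem on $[0,1]$ with transaction rate at least $\gamma N^{1/4}$. Apply Theorem 2 in dimension one with that rate, noting that $T\ge\gamma N^{1/4}/G$.

(b) For $x\in X_2$, put
$$p=x_1,\qquad q=N^{-1/4}\sum_{j\ge2}x_j,\qquad s=1-p-q .$$
Write $p^+$ and $p^-$ for the positive and negative parts of $p$. We have $|p|+|q|\le1$, so $s\ge2p^-\ge0$. A change of $q$ by $h$ costs at least $\gamma N^{1/4}|h|$.

Suppose that the total regret never exceeds $R=N^{1/8}\sqrt{\gamma GT}/12$. Set
$$\alpha=\frac{G}{4N^{1/4}},\qquad\mu_0=\frac{16R}{GT}.$$
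The hypothesis on $T$ gives $R\le\alpha T/16$, and hence $\mu_0\le\alpha/G\le1/4$.

Let $\xi_1,\dots,\xi_T$ be independent signs with mean $\mu\in[-\mu_0,\mu_0]$, and use the losses
$$f_t=-\alpha(p+q)-\tfrac G2\,\xi_t\,p .$$
Their gradients have norm at most $\alpha+\alpha N^{1/4}+G/2\le G$. Compare with $e_1$ when $\mu\ge0$, and with $y$ when $\mu<0$. Given the past, the expected excess loss in round $t$ is
$$\alpha s_t+\tfrac{G\mu}2(1-p_t)\ \ge\ \tfrac{G\mu}2(1-p_t)\qquad(\mu\ge0),$$
$$\alpha s_t+\tfrac{G|\mu|}2p_t\ \ge\ \tfrac\alpha2s_t+\tfrac{G|\mu|}2p_t^+\qquad(\mu<0).$$
Both are nonnegative. So the expected cumulative excess loss and the expected fees are each at most $R$. In particular,
$$\sum_{t<T}\mathbb E_\mu|q_{t+1}-q_t|\le\frac{R}{\gamma N^{1/4}}\qquad\text{for all }|\mu|\le\mu_0.\tag{10}$$

Let $Q(\mu)=\sum_{t\le T}\mathbb E_\mu q_t$. At $\mu=\mu_0$, we get $Q(\mu_0)\le\sum_t\mathbb E(1-p_t)\le T/8$. At $\mu=-\mu_0$, we get $\sum_t\mathbb Ep_t^+\le T/8$ and $\sum_t\mathbb Es_t\le2R/\alpha\le T/8$, so $Q(-\mu_0)\ge3T/4$. Therefore
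$$Q(-\mu_0)-Q(\mu_0)\ge5T/8.\tag{11}$$

We now use order-blindness: the last observation has as much influence as any other. Let $A$ and $A'$ be the values of $q_{t+1}$ when $\xi_t=1$ and $\xi_t=-1$, as functions of $\xi_1,\dots,\xi_{t-1}$. Differentiating the product measure (the Margulis–Russo formula) and using symmetry gives
$$\frac{d}{d\mu}\mathbb E_\mu q_{t+1}=\frac t2\,\mathbb E_\mu[A-A'].$$
Each value of $\xi_t$ has probability at least $1/4$, and $q_t$ does not depend on $\xi_t$. Hence
$$\mathbb E_\mu|q_{t+1}-q_t|\ge\tfrac14\,\mathbb E_\mu|A-A'| .$$
With (10), this gives $|Q'(\mu)|\le2TR/(\gamma N^{1/4})$. Integrating over $[-\mu_0,\mu_0]$,
$$Q(-\mu_0)-Q(\mu_0)\le\frac{64R^2}{\gamma GN^{1/4}}=\frac49T,$$
which contradicts (11).

(c) Translate $X$ so that $0\in X$. Run FTRL on the subgradients, that is, $x_{t+1}=\arg\min_{x\in X}\{\sum_{k\le t}\langle g_k,x\rangle+\Psi(x)\}$, with
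$$\Psi(x)=\tfrac{a'}2\|x\|_2^2+\tfrac{b'}2\|x\|_{4/3}^2 .$$
We use two standard facts [12]. First, $R_T\le\max_X\Psi+\sum_t\langle g_t,x_t-x_{t+1}\rangle$. Second, if $\Psi$ is $\kappa$-strongly convex in a norm, then $\|x_{t+1}-x_t\|\le\|g_t\|_*/\kappa$.

The function $\frac12\|\cdot\|_{4/3}^2$ is $\frac13$-strongly convex in $\ell_{4/3}$ [2], and $\|g_t\|_4\le G$. Thus
$$\|x_{t+1}-x_t\|_2\le\frac G{a'},\qquad\|x_{t+1}-x_t\|_1\le M^{1/4}\|x_{t+1}-x_t\|_{4/3}\le\frac{3M^{1/4}G}{b'} .$$
It follows that
$$R_T^C\le\frac{a'D_2^2}2+\frac{G^2T}{a'}+\frac{b'D_{4/3}^2}2+\frac{3\gamma M^{1/4}GT}{b'} .$$
Optimizing $a'$ and $b'$ gives $(\sqrt2+\sqrt6\,M^{1/8})\bar\Gamma$. This is at most $4M^{1/8}\Gamma$, since $\bar\Gamma=\Gamma$ at these horizons. ∎

Part (b) also explains the form of the proof of Theorem 1. An analysis that bounds each step using only the strong convexity of a regularizer applies equally to FTRL, so it must lose $M^{1/8}$ on $X_2$.

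## 6 CONCLUSIONS

For Euclidean-Lipschitz convex losses and $T\ge\gamma\sqrt M/G$, the factor $M^{1/4}D_2$ in the guarantee of [15] can be replaced by $D_{4/3}$, and the resulting bound is optimal up to an absolute constant. This holds with exact feasibility on liquidatable sets and on simplices with position limits, and with a vanishing constraint violation on every convex set. For $\gamma\ge G$ and long horizons, exact feasibility and order-blindness each have worst-case price $\Theta(M^{1/8})$.

Two questions remain. For an individual set outside Corollary 1, we locate the long-horizon feasible minimax regret only within a factor $O(M^{1/8})$, and it would be interesting to find the geometric quantity that determines it. It would also be useful to extend the characterization to a cost model that accounts for price drift between rounds.
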